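\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{{\cal X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}

\title{Self-concordance of Fisher distribution on the rotation group\\ and on symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the log normalizing constant of Fisher distribution on the rotation group $SO(p)$ is self-concordant on the whole parameter space, with a constant polynomial in $p$. The same holds on Stiefel manifolds and for Bingham distribution on Grassmannians. It follows that the chi-square approximation of the likelihood ratio is valid uniformly in the parameter, and that Newton's method started at the uniform distribution needs a number of steps logarithmic in the concentration of the data. We also show that $O(p^2\log p)$ observations suffice for maximum likelihood estimation at every parameter value. Finally we determine all invariant exponential families on compact symmetric spaces for which self-concordance, or the uniform chi-square approximation, holds. In both cases they are exactly the Fisher-type families on symmetric $R$-spaces.
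\\
{\it Keywords: directional statistics; likelihood ratio test; maximum likelihood estimation; rotation group; self-concordance; symmetric space.}
\end{abstract}

\section{Introduction}

In this paper we bound the third derivatives of the log normalizing constant of Fisher distribution by its second derivatives, uniformly in the parameter. We use the bound to give guarantees for maximum likelihood that do not deteriorate with the concentration, and we classify the models on compact symmetric spaces for which such a bound exists.

For a regular exponential family the likelihood ratio statistic is asymptotically chi-square, and Newton's method converges quadratically near the maximum likelihood estimate (MLE). The general theory makes these statements uniform only on compact sets of parameters. Rotation data, however, are often strongly concentrated in some directions and diffuse in others. Sei, Shibata, Takemura, Ohara and Takayama \cite{Sei} computed the MLE on $SO(3)$ by the holonomic gradient descent. For asteroid orbits they found the sign-preserving singular values $19.6$, $0.831$ and $-0.671$, and they tested the Stiefel submodel by the chi-square approximation. Adamer et al.\ \cite{Adamer} added a Newton method, reported difficulties for concentrated data, and asked for a study of the conditioning of the problem. It is therefore natural to ask whether likelihood methods remain reliable over the whole parameter space.

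A convex function $\psi$ is called {\em $M$-self-concordant} if
\begin{equation}\label{eq:sc}
|D^3\psi(\theta)[h,h,h]|\le 2M\,\bigl(D^2\psi(\theta)[h,h]\bigr)^{3/2}
\quad\text{for all $\theta$ and $h$}.
\end{equation}
For a log normalizing constant, (\ref{eq:sc}) says that the skewness of every linear statistic is at most $2M$ in absolute value, under every member of the family.

Two small examples show what is at stake. For the density proportional to $e^{\kappa x}$ on $O(1)=\{-1,1\}$, the skewness of $x$ is $-2\sinh\kappa$. It is unbounded, and the chi-square approximation is not uniform, as is familiar from binomial data. For the density proportional to $e^{\kappa x_1}$ on the circle $SO(2)$, the skewness of $x_1$ tends to $-2\sqrt2$ as $\kappa\to\infty$.

Our explanation of the second example is the following. Let $y$ be any point of the circle, let $x$ be a typical observation, and let $\eta>0$ be small. There are points $x'$ and $x''$ near $x$, on the arc from $x$ to $y$, such that
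\begin{equation}\label{eq:intro}
x+x''=2(1-\eta)x'+2\eta y .
\end{equation}
For a suitable $\eta$ the points $x'$ and $x''$ are again typical. Hence an affine function which is small at most observations is under control at $y$ as well. This excludes the rare large values that produce a large skewness.

On $SO(p)$ the singular values of the parameter can diverge at $p$ different rates. The distribution can concentrate near a point, near a subgroup or, when the determinant is negative, near a real projective space. The argument based on (\ref{eq:intro}) treats all these cases at once, because any two rotations lie on a product of round circles inside $SO(p)$. For $SO(p)$ and a sample of size $N$ we obtain the following, with absolute implied constants.
\begin{itemize}
\item[1.] The inequality (\ref{eq:sc}) holds with $M=O(p^4)$ (Theorem \ref{th:sc}).
\item[2.] The number of Newton steps from $\Theta=0$ is polynomial in $p$ and logarithmic in the inverse distance of the sample mean from the boundary of its range (Theorem \ref{th:newton}).
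\item[3.] The chi-square approximation holds uniformly in $\Theta$, also for the test of the Stiefel submodel (Theorem \ref{th:wilks}).
\item[4.] The MLE has Kullback--Leibler error $O(p^2\log p/N)$, uniformly in $\Theta$, as soon as $N$ exceeds a constant times $p^2\log p$ (Theorem \ref{th:finite}).
\end{itemize}
These results hold on every symmetric $R$-space. Theorem \ref{th:class} shows that the first and the third fail, even qualitatively, for every other invariant exponential family on a compact symmetric space.

Self-concordance of log normalizing constants was proved by Bubeck and Eldan \cite{BE} for families generated by convex bodies. Their proof uses log-concavity, which a measure on a curved manifold does not have. Self-concordance has been used as an assumption in finite-sample statistics, for example in \cite{OB}. Concentrated Fisher distributions were studied for fixed $N$ by Watson \cite{Watson} and Chikuse \cite{Chikuse}. Paindaveine and Verdebout \cite{PV} let the concentration and $N$ diverge together, for the location parameter on a sphere. Wu, Zhang and Zhang \cite{WZZ} study uniform asymptotics of Bingham distribution on a sphere, which is related to the case $p=3$ through quaternions \cite{Prentice}. We know of no earlier bound of the form (\ref{eq:sc}) for these families. Our Theorem \ref{th:remez} is in the spirit of the Remez inequality for convex bodies \cite{BG}. The geometric facts in Section \ref{sec:models} are classical.

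The remainder of this section fixes notation. Section \ref{sec:models} describes the models and their geometry. Section \ref{sec:bounds} proves self-concordance. Section \ref{sec:appl} contains the applications to maximum likelihood and the classification. Two computations are placed in the appendices.

\subsection{Notation and preliminary facts}

Let $V$ be a Euclidean space of dimension $k$. Let $\X\subset V$ be a compact connected submanifold of dimension $d\ge1$, and let $\mu$ be its normalized volume. We assume that $\mu$ has mean zero and that $\X$ spans $V$. This can be arranged by a translation and by passing to a subspace. We consider the family
\[
P_\theta(dx)=\frac{e^{\langle\theta,x\rangle}}{c(\theta)}\,\mu(dx),\qquad
\psi(\theta)=\log c(\theta),\qquad \theta\in V .
\]
The mean is $m=\nabla\psi(\theta)$ and the covariance $\Sigma=D^2\psi(\theta)$ is positive definite. The map $\nabla\psi$ is a bijection of $V$ onto the interior of the convex hull $\conv\X$ \cite{BN}. Put
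\[
f_\theta(x)=\max_{z\in\X}\langle\theta,z\rangle-\langle\theta,x\rangle .
\]
This affine function has minimum zero on $\X$, and the density of $P_\theta$ is proportional to $e^{-f_\theta}$. The letter $C$ denotes absolute constants, which may change from line to line.

For fixed $\theta$ let $Y=\Sigma^{-1/2}(X-m)$ with $X\sim P_\theta$, and define
\[
\Lambda(h)=\log E\,e^{\langle h,Y\rangle},\qquad
\Lambda^*(u)=\sup_h\{\langle h,u\rangle-\Lambda(h)\}.
\]
Let $\gamma_-(t)=t-\log(1+t)$ and $\gamma_+(t)=-t-\log(1-t)$, with $\gamma_+(t)=\infty$ for $t\ge1$. These functions are convex conjugates on $[0,\infty)$, and
\begin{equation}\label{eq:gamma}
\gamma_-(t)\ge\frac{t^2}{2(1+t)},\qquad \gamma_+(t)\le\frac{t^2}{2(1-t)}\quad(t<1).
\end{equation}
We always take $M\ge1$. If $\psi$ is $M$-self-concordant, then by \cite[Section 5.1]{Nesterov} and conjugation,
\begin{equation}\label{eq:sandwich}
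\frac{\gamma_-(M|h|)}{M^2}\le\Lambda(h)\le\frac{\gamma_+(M|h|)}{M^2},\qquad
\frac{\gamma_-(M|u|)}{M^2}\le\Lambda^*(u)\le\frac{\gamma_+(M|u|)}{M^2}.
\end{equation}

Let $\bar X$ and $\bar Y$ be the sample means of $N$ independent observations from $P_\theta$. The likelihood ratio statistic for the true value $\theta$ is
\[
W=2N\sup_{\theta'}\{\langle\theta'-\theta,\bar X\rangle-\psi(\theta')+\psi(\theta)\}=2N\Lambda^*(\bar Y).
\]
When the MLE $\hat\theta$ exists, $W=2N\,{\rm KL}(P_{\hat\theta}\|P_\theta)$.

\section{Fisher distributions on $SO(p)$ and on symmetric spaces}
\label{sec:models}

We call $\X$ {\em symmetric} if for each $y\in\X$ there is an orthogonal transformation $s_y$ of $V$ which preserves $\X$, fixes $y$, and equals $-1$ on the tangent space $T_y\X$. Then $\X$ is a compact Riemannian symmetric space and $s_y$ is an involution. Moreover $\X$ is an orbit of a compact linear group, so it is real analytic and lies on a sphere centered at the origin.

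This class contains all of Beran's exponential models \cite{Beran} on compact symmetric spaces.

\begin{lemma}\label{lem:beran}
Let $(G,K)$ be a compact symmetric pair with $G$ connected. Let $V\ne0$ be a finite-dimensional $G$-invariant space of real continuous functions on $G/K$ with mean zero. Then the sufficient statistic of the densities proportional to $e^{\theta}$, $\theta\in V$, has the distributions $P_\theta$ on a symmetric $\X\subset V$.
\end{lemma}

\begin{proof}
Give $V$ the $L^2$ inner product and let $T(z)\in V$ represent evaluation at $z$. The map $T$ is equivariant. Its image $\X=Gy$, where $y=T(eK)$, spans $V$ and has mean zero.

Let $\sigma$ be the involution of $G$ and $\mathfrak p$ its $(-1)$-eigenspace in the Lie algebra. Each $g\in G$ lies in $e^HK$ for some $H\in\mathfrak p$. Hence
$\langle y,\sigma(g)y\rangle=\langle y,e^{-H}y\rangle=\langle y,gy\rangle$.
Therefore $gy\mapsto\sigma(g)y$ preserves inner products and extends to an orthogonal map $s_y$. It equals $-1$ on $T_y\X=\mathfrak py$. Conjugation by $G$ gives the symmetries at the other points.
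\end{proof}

A symmetric $\X$ is {\em extrinsically symmetric} if each $s_y$ is the identity on the normal space at $y$. By Ferus \cite{Ferus80}, these manifolds are the products of standard embeddings of symmetric $R$-spaces. We shall not use his classification in the proofs. The main examples are the following.
\begin{itemize}
\item[1.] $SO(p)\subset\R^{p\times p}$, $p\ge3$, with $s_R(Z)=RZ^\top R$. The span is the whole space by \cite[Lemma 1]{Sei}. Here $P_\Theta$ is Fisher distribution, with density proportional to $\exp\tr(\Theta^\top X)$, and $d=p(p-1)/2$, $k=p^2$. The groups $U(p)$ and $Sp(p)$ are similar.
\item[2.] Spheres, with von Mises--Fisher distribution.
\item[3.] Real, complex and quaternionic Grassmannians, realized by projection matrices, with Bingham distribution.
\end{itemize}

We recall some facts on compact symmetric spaces from \cite[Chapters V and VII]{Helgason78} and \cite[Chapter I, Section 5]{Helgason84}. Let $G$ be the identity component of the group of orthogonal maps preserving a symmetric $\X$, and let $K$ be the stabilizer of $y$. Let $A=\exp_y\mathfrak a$ be a maximal flat, where $\mathfrak a\subset T_y\X$ has dimension $n$. Denote the positive roots by $\alpha$ and their multiplicities by $m_\alpha$, so that $n+\sum m_\alpha=d$.
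\begin{itemize}
\item[(S1)] There is a homomorphism $\tau:\mathfrak a\to G$ with $\exp_yH=\tau(H)y$. We have $\X=KA$. At a dense set of points of $A$, the tangent space of $A$ is the orthogonal complement of that of the $K$-orbit.
\item[(S2)] If $g$ is uniform on $K$ and, independently, $\exp_yH$ has density on $A$ proportional to $J(H)=\prod_\alpha|\sin\alpha(H)|^{m_\alpha}$, then $g\exp_yH$ has distribution $\mu$.
\item[(S3)] The reflection of $\mathfrak a$ in $\ker\alpha$ is induced by an element of $K$. If $H\perp\ker\alpha$ and $\alpha(H)=2\pi$, then $\exp_yH=y$.
\end{itemize}

The next lemma goes back to Loos \cite{Loos}; see also \cite{EQT}. We give a short proof.

\begin{lemma}\label{lem:torus}
Let $\X$ be extrinsically symmetric. There are linear coordinates $\omega_1,\dots,\omega_n$ on $\mathfrak a$ and mutually orthogonal nonzero vectors $a_1,b_1,\dots,a_n,b_n$ such that $\exp_y$ is given on $\mathfrak a$ by
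\begin{equation}\label{eq:torus}
y(\omega)=y+\sum_{j=1}^n\{a_j\sin\omega_j+b_j(1-\cos\omega_j)\}.
\end{equation}
Each root is a multiple of some $\omega_i$ or $\omega_i\pm\omega_j$, and $|\alpha(\omega)|\le\pi$ on $[-\pi,\pi]^n$.
\end{lemma}

\begin{proof}
Decompose $y$ into its isotypic components under $\tau$. This gives a formula of the form (\ref{eq:torus}) with orthogonal nonzero $a_j,b_j$, where the $\omega_j$ are nonzero linear forms, distinct up to sign. Differentiation gives $H=\sum_j\omega_j(H)a_j$ on $\mathfrak a$. So the $\omega_j$ are coordinates once we show that every $a_j$ lies in $\mathfrak a$.

Let $z=\exp_yH$. The function $\langle z,\cdot\rangle$ is invariant under the stabilizer of $z$. By (S1) at the base point $z$, its gradient on $\X$ is tangent to $A$ along $A$. By extrinsic symmetry the gradient at $y$ is $(z-s_yz)/2=\sum_ja_j\sin\omega_j(H)$. The sines are linearly independent functions of $H$, so $a_j\in\mathfrak a$.

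By (S3), composing $\exp_y|_{\mathfrak a}$ with a root reflection amounts to applying a linear isometry of $V$. The frequencies in (\ref{eq:torus}) are unchanged, so the reflection is a signed permutation of the coordinates. Hence $\alpha=t\omega_i$ or $\alpha=t(\omega_i\pm\omega_j)$ for some $t\neq0$. The vector $H$ in (S3) has coordinates $(2\pi/t)e_i$ or $(\pi/t)(e_i\pm e_j)$, and it lies in $2\pi\mathbb Z^n$. Thus $|t|\le1$ in the first case and $|t|\le1/2$ in the second.
\end{proof}

For $SO(p)$ the $\omega_j$ are the rotation angles of $y^\top x$. The roots are $(\omega_i\pm\omega_j)/2$, together with $\omega_i/2$ for odd $p$, and (S2) is Weyl's integration formula.

The following lemma is known from the theory of tight immersions \cite{Kuiper,Kelly,Ferus82}.

\begin{lemma}\label{lem:modes}
Let $\X$ be symmetric. If $\X$ is extrinsically symmetric, then every local maximum of the density of every $P_\theta$ is global. Otherwise some nonzero affine function vanishes to third order at a point of $\X$, and some density has a local maximum which is not global.
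\end{lemma}

\begin{proof}
On a torus (\ref{eq:torus}), an affine function is a sum of trigonometric polynomials of degree one in separate variables. A local maximum at $y$ is therefore a maximum on each maximal flat through $y$, and these flats cover $\X$.

If $\X$ is not extrinsically symmetric, then $s_y\xi=-\xi$ for some $y$ and some normal vector $\xi\ne0$. The function $v\mapsto\langle\xi,\exp_yv\rangle$ is odd and has zero differential at $0$, so it is $O(|v|^3)$. Since $\langle y,x\rangle=|y|^2-|x-y|^2/2$ on $\X$, the point $y$ is a local maximum of $\langle y+t\xi,\cdot\rangle$ for every $t$. It is not global for large $t$, because $\langle\xi,\cdot\rangle$ takes positive values on $\X$.
\end{proof}

\section{Bounds for the derivatives of the normalizing constant}
\label{sec:bounds}

Throughout this section $\X$ is extrinsically symmetric. We first study maps which move every point slightly toward a given point. We then combine two such maps as in (\ref{eq:intro}).

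\subsection{Contractions toward a point}

Fix $y\in\X$. Let $\tilde\mu$ be the probability measure on $K\times[-\pi,\pi]^n$ proportional to $J(\omega)\,dg\,d\omega$. Under $\tilde\mu$ the point $x=g\,y(\omega)$ has distribution $\mu$. For $0<\epsilon<1$, an {\em $\epsilon$-contraction} is an odd $C^1$ function $\varphi$ on $[-\pi,\pi]$ with $1-\epsilon\le\varphi'\le1$. Write
\[
x^\varphi=g\,y\bigl(\varphi(\omega_1),\dots,\varphi(\omega_n)\bigr).
\]
We regard $x$ and $x^\varphi$ as functions of $(g,\omega)$.

\begin{lemma}\label{lem:contract}
Let $\varphi$ be an $\epsilon$-contraction and let $f$ be an affine function which is nonnegative on $\X$.
\begin{itemize}
\item[(a)] $\int F(x^\varphi)\,d\tilde\mu\le(1-\epsilon)^{-d}\int F\,d\mu$ for every measurable $F\ge0$.
\item[(b)] $\sqrt{f(x^\varphi)}\le\sqrt{f(x)}+(\pi\epsilon/2)\sqrt{f(y)}$.
\item[(c)] If $f(y)=0$ and $\varphi(u)=u/2$, then $f(x^\varphi)\le f(x)/2$.
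\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\omega'=(\varphi(\omega_j))_j$. By the form of the roots and the oddness of $\varphi$, we have $\alpha(\omega')=t\alpha(\omega)$ for some $t\in[1-\epsilon,1]$ depending on $\alpha$ and $\omega$. Since $|\alpha(\omega)|\le\pi$ and the sine is concave on $[0,\pi]$, it follows that $|\sin\alpha(\omega')|\ge(1-\epsilon)|\sin\alpha(\omega)|$. Hence
\[
J(\omega')\prod_j\varphi'(\omega_j)\ge(1-\epsilon)^dJ(\omega).
\]
The map $\omega\mapsto\omega'$ sends the cube injectively into itself, and (a) follows by a change of variables.

(b) Fix $g$. By (\ref{eq:torus}) we can write
\[
f(g\,y(\omega))=f_*+\sum_jw_j(\omega_j)^2,\qquad w_j(u)=r_j\sin\frac{u-u_j}{2},
\]
where $f_*\ge0$ is the minimum of $f$ on the torus. For $0<|u|\le\pi$ the addition formula gives
\[
w_j(\varphi(u))=\frac{\sin(\varphi(u)/2)}{\sin(u/2)}\,w_j(u)
+\frac{\sin((u-\varphi(u))/2)}{\sin(u/2)}\,w_j(0).
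\]
The first coefficient lies in $[0,1]$. The second lies in $[0,\pi\epsilon/2]$, because $|\sin(u/2)|\ge|u|/\pi$. Thus
$|w_j(\varphi(u))|\le|w_j(u)|+(\pi\epsilon/2)|w_j(0)|$, also for $u=0$. The triangle inequality in $\R^{n+1}$ gives (b).

(c) Here $f_*=0$ and $w_j(0)=0$, and the first coefficient is $1/(2\cos(u/4))\le1/\sqrt2$.
\end{proof}

Take $f=f_\theta$ and let $y$ be a zero of $f_\theta$. Then (c), followed by (a) with $\epsilon=1/2$, gives
\begin{equation}\label{eq:doubling}
\int e^{-f_\theta/2}\,d\mu\le2^d\int e^{-f_\theta}\,d\mu,
\qquad\text{that is,}\qquad E_\theta\,e^{f_\theta/2}\le2^d .
\end{equation}

The next lemma is proved in Appendix \ref{app:chord}. It is essential that $\eta$ does not depend on $u$, since the lemma will be applied to all the angles simultaneously.

\begin{lemma}\label{lem:chord}
Let $0<\epsilon<1$ and $\eta=\epsilon^2/4$. There are $\epsilon$-contractions $\varphi_1,\varphi_2$ such that
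\[
e^{iu}+e^{i\varphi_2(u)}=2(1-\eta)e^{i\varphi_1(u)}+2\eta\qquad(-\pi\le u\le\pi).
\]
\end{lemma}

\subsection{The main inequality}

\begin{theorem}\label{th:remez}
Let $\theta\in V$ and let $\ell$ be an affine function with $P_\theta(|\ell|>\lambda)\le1/30$. Then
\begin{equation}\label{eq:remez}
|\ell(y)|\le128\,d\,\bigl(d+f_\theta(y)\bigr)\,\lambda\qquad\text{for every }y\in\X .
\end{equation}
In particular $(E_\theta\ell^2)^{1/2}\le Cd^2\lambda$.
\end{theorem}

\begin{proof}
Write $f=f_\theta$. Fix $y$ and put
\[
\epsilon=\frac1{4\sqrt{d(d+f(y))}} .
\]
Take $\eta,\varphi_1,\varphi_2$ from Lemma \ref{lem:chord} and set $x_i=x^{\varphi_i}$. The point $y(\omega)$ is a real affine function of $(e^{i\omega_1},\dots,e^{i\omega_n})$. Hence $x+x_2=2(1-\eta)x_1+2\eta y$, and so
\begin{equation}\label{eq:three}
2\eta\,|\ell(y)|\le|\ell(x)|+2|\ell(x_1)|+|\ell(x_2)|
\end{equation}
for every $(g,\omega)$.

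Let $\tilde P$ be the probability measure proportional to $e^{-f(x)}\tilde\mu$, under which $x\sim P_\theta$. Let $S$ be the event $f(x)\le3d$. By (\ref{eq:doubling}),
\[
\tilde P(S)\ge1-(2e^{-3/2})^d>\frac12 .
\]
On $S$, Lemma \ref{lem:contract}(b) gives
\[
f(x_i)-f(x)\le\pi\epsilon\sqrt{3d\,f(y)}+\frac{\pi^2\epsilon^2}4f(y)
\le\frac{\pi\sqrt3}4+\frac{\pi^2}{64}<1.52 .
\]
Also $(1-\epsilon)^{-d}\le4/3$, since $d\epsilon\le1/4$. Apply Lemma \ref{lem:contract}(a) to $F=e^{-f}1_{\{|\ell|>\lambda\}}$. We obtain
\[
\tilde P\bigl(S\cap\{|\ell(x_i)|>\lambda\}\bigr)\le\tfrac43e^{1.52}P_\theta(|\ell|>\lambda)\le\frac7{30},
\qquad i=1,2 .
\]
Since $1/30+7/30+7/30=1/2<\tilde P(S)$, there is a point of $S$ at which $|\ell(x)|$, $|\ell(x_1)|$ and $|\ell(x_2)|$ are all at most $\lambda$. Then (\ref{eq:three}) gives $|\ell(y)|\le2\lambda/\eta$, which is (\ref{eq:remez}).

Finally, (\ref{eq:doubling}) gives $P_\theta(f>2d\log2+2t)\le e^{-t}$ for $t\geq0$. Hence $E_\theta f^2\le Cd^2$, and the last assertion follows.
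\end{proof}

\begin{theorem}\label{th:sc}
For every $\theta$ and every affine function $\ell$ with $E_\theta\ell=0$,
\[
E_\theta|\ell|^3\le Cd^2\,(E_\theta\ell^2)^{3/2}.
\]
In particular $\psi$ is $M$-self-concordant with $M=Cd^2$.
\end{theorem}

\begin{proof}
Assume $E_\theta\ell^2=1$. By Chebyshev's inequality, Theorem \ref{th:remez} applies with $\lambda=\sqrt{30}$. So $|\ell|\le Cd(d+f)$, where $f=f_\theta$. On $\{f\le4d\}$ we have $|\ell|^3\le Cd^2\ell^2$. On $\{f>4d\}$ we have
\[
|\ell|^3\le Cd^3e^{f/4}\le Cd^3e^{-d}e^{f/2}.
\]
By (\ref{eq:doubling}), $E_\theta|\ell|^3\le Cd^2+Cd^3(2/e)^d\le Cd^2$. The two derivatives in (\ref{eq:sc}) are the third and second moments of $\langle h,X-m\rangle$.
\end{proof}

\subsection{The case of special orthogonal group and Stiefel manifold}

\begin{corollary}\label{cor:so}
The log normalizing constant of Fisher distribution on $SO(p)$, and on the Stiefel manifold $V_r(\R^p)$ for every $r\le p-1$, is $Cp^4$-self-concordant.
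\end{corollary}

\begin{proof}
The first $r$ columns of a uniform rotation are uniform on $V_r(\R^p)$. Hence, as in \cite{Sei}, the Stiefel model is obtained by setting the last $p-r$ columns of $\Theta$ equal to zero. The inequality (\ref{eq:sc}) passes to subspaces.
\end{proof}

\begin{remark}
The corollary is false for $r=p$, that is, for $O(p)$. Let $\Theta=\diag(s,\dots,s,\kappa)$ and $s\to\infty$. Then $x_{pp}$ converges in law to $\pm1$ with odds $e^{2\kappa}$, and its skewness tends to $-2\sinh\kappa$.
\end{remark}

\subsection{The case of Hermitian symmetric spaces}

For complex models a different argument removes the dependence on the dimension. It adapts the rotation of two independent copies used by Fernique \cite{Fernique} for Gaussian measures.

Let $\X$ be a compact Hermitian symmetric space in its standard embedding as an adjoint orbit. For each $y\in\X$ the maps $\rho_y(t)=\exp(t\operatorname{ad}y)$ belong to $G$. They fix the normal space at $y$ and act on $T_y\X$ as multiplication by $e^{it}$. For a complex Grassmannian, $\rho_y(t)$ is conjugation by $e^{ity}$. This case includes the complex Bingham distribution of shape analysis.

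\begin{theorem}\label{th:herm}
For such $\X$ we have $E_\theta\ell^4\le19\,(E_\theta\ell^2)^2$ whenever $\ell$ is affine and $E_\theta\ell=0$. In particular $\psi$ is $3$-self-concordant.
\end{theorem}

\begin{proof}
Let $X,X'$ be independent with distribution $P_\theta$. Almost surely they are joined by a unique shortest geodesic. Let $y$ be its midpoint. Then $X'=s_yX$, so $X=\xi+v$ and $X'=\xi-v$, with $\xi$ normal and $v$ tangent at $y$.

Under $\mu\otimes\mu$ the conditional law of the pair given $y$ is invariant under the stabilizer of $y$. The density of $P_\theta\otimes P_\theta$ depends only on $X+X'=2\xi$. Hence the law of $(X,X')$ is unchanged when $v$ is replaced by $\rho_y(t)v$. The two values of $\ell$ then become $a\pm b\cos(t-t_0)$, with random $a,b,t_0$. Averaging over $t$ gives
\[
E_\theta\ell^4=E\bigl[a^4+3a^2b^2+\tfrac38b^4\bigr],\qquad
(E_\theta\ell^2)^2=E\bigl[\ell(X)^2\ell(X')^2\bigr]=E\bigl[a^4-a^2b^2+\tfrac38b^4\bigr].
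\]
Nineteen times the second polynomial minus the first is $18a^4-22a^2b^2+\frac{27}4b^4\ge0$. The Cauchy--Schwarz inequality now bounds the absolute skewness by $\sqrt{19}$.
\end{proof}

\section{Application to maximum likelihood}
\label{sec:appl}

\subsection{Computation of the maximum likelihood estimate}

Let $\bar x$ be the sample mean. The MLE minimizes $F(\theta)=\psi(\theta)-\langle\theta,\bar x\rangle$. The damped Newton step is
\begin{equation}\label{eq:newton}
\theta\leftarrow\theta+\frac{\Sigma^{-1}(\bar x-m)}{1+M\nu},\qquad \nu=|\Sigma^{-1/2}(\bar x-m)| .
\end{equation}

\begin{theorem}\label{th:newton}
Let $\X$ be extrinsically symmetric and let $M$ be the constant of Theorem \ref{th:sc} or \ref{th:herm}. Suppose that $\bar x\in(1-\Delta)\conv\X$ with $0<\Delta\le1$, and let $0<\varepsilon\le1/4$. Started at $\theta=0$, the iteration (\ref{eq:newton}) reaches $F-\min F\le\varepsilon$ within
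\[
CM^2d\log(2/\Delta)+C\log\log(1/\varepsilon)
\]
steps.
\end{theorem}

\begin{proof}
For any $\theta$ let $s=\max_\X\langle\theta,\cdot\rangle$, which equals $\int f_\theta\,d\mu\ge0$. Put $j=\lceil\log_2(1/\Delta)\rceil$. Using (\ref{eq:doubling}) $j$ times and then Jensen's inequality, we get
\[
\int e^{-f_\theta}d\mu\ge2^{-jd}\int e^{-2^{-j}f_\theta}d\mu\ge2^{-jd}e^{-\Delta s}.
\]
Since $\langle\theta,\bar x\rangle\le(1-\Delta)s$, it follows that $F(\theta)\ge-jd\log2$. Thus $F(0)-\min F\le d\log(2/\Delta)$.

For an $M$-self-concordant function, the step (\ref{eq:newton}) decreases $F$ by at least $\gamma_-(M\nu)/M^2$, and the new value of $\nu$ is at most $2M\nu^2$ \cite[Sections 5.1 and 5.2]{Nesterov}. So $M\nu\le1/4$ after at most $CM^2d\log(2/\Delta)$ steps. From then on each step replaces $2M\nu$ by at most its square. By (\ref{eq:sandwich}) we then have $F-\min F\le\gamma_+(M\nu)/M^2\le\nu^2$.
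\end{proof}

\begin{remark}
On $SO(p)$ let $\bar x=QDR$ be the sign-preserving singular value decomposition of \cite{Sei}. For each diagonal sign matrix $S$, the map $\Theta\mapsto QSQ^\top\Theta R^\top SR$ preserves $F$ and fixes $0$. Hence every iterate has the form $Q\diag(\phi)R$, and only derivatives in the $p$ variables $\phi_i$ are needed. For $p=3$ they are supplied by the Pfaffian system of \cite{Sei}. The theorem counts evaluations of these derivatives. It does not bound the cost of one evaluation.
\end{remark}

\subsection{The likelihood ratio test}

For a linear subspace $L\subset V$ of codimension $q\ge1$, let $W_L$ be the likelihood ratio statistic for the hypothesis $\theta\in L$. It may be defined arbitrarily when the likelihood is unbounded on $L$.

\begin{theorem}\label{th:wilks}
Suppose that $\psi$ is $M$-self-concordant. Then
\begin{equation}\label{eq:wilks}
\sup_{\theta\in V}\,\sup_{t>0}\,\bigl|P_\theta(W\le t)-P(\chi^2_k\le t)\bigr|\le\frac{CMk^{3/2}}{\sqrt N},
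\end{equation}
and
\[
\sup_{\theta\in L}\,\sup_{t>0}\,\bigl|P_\theta(W_L\le t)-P(\chi^2_q\le t)\bigr|\to0\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Let $\ell=\langle e,Y\rangle$ with $|e|=1$. By (\ref{eq:sandwich}), $\Lambda(\pm e/(2M))\le1/(5M^2)$. Hence $E\cosh(\ell/(2M))-1\le1/(4M^2)$. Since $|u|^3\le4(\cosh u-1)$, we get $E|\ell|^3\le8M$, and so $E|Y|^3\le8Mk^{3/2}$.

Put $Z=\sqrt N\,\bar Y$. By Bentkus \cite{Bentkus}, the probability that $Z$ lies in a Euclidean ball differs from the standard normal probability by at most $CE|Y|^3/\sqrt N$.

Put $\delta=M/\sqrt N$. From (\ref{eq:gamma}) and (\ref{eq:sandwich}),
\begin{equation}\label{eq:WZ}
\frac{|Z|^2}{1+\delta|Z|}\le W\le\frac{|Z|^2}{1-\delta|Z|},
\end{equation}
where the upper bound requires $\delta|Z|<1$. Consequently $\bigl|W^{-1/2}-|Z|^{-1}\bigr|\le\delta$ whenever $Z\ne0$, and $W=0$ when $Z=0$. Let $p_k$ be the density of $\chi_k$. The density of $1/\chi_k$ at $1/s$ is $s^2p_k(s)=k\,p_{k+2}(s)\le Ck$. So the shift by $\delta$ costs at most $Ck\delta$, and (\ref{eq:wilks}) follows.

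Now let $\theta\in L$ and let $\Pi$ be the orthogonal projection onto $\Sigma^{1/2}L$. The statistic $W'$ for $\theta$ within the submodel satisfies (\ref{eq:WZ}) with $\Pi Z$ in place of $Z$. When $\delta|Z|\le1/2$ we have $W_L=W-W'$, and therefore
\[
\bigl|W_L-|Z-\Pi Z|^2\bigr|\le4\delta|Z|^3 .
\]
Since $E|Z|^2=k$, this difference tends to zero in probability, uniformly in $\theta$. Bentkus' bound for $Z-\Pi Z$ completes the proof.
\end{proof}

By Corollary \ref{cor:so}, the test of $V_{p-1}(\R^p)$ against $SO(p)$ with $p$ degrees of freedom, $p\ge3$, has its nominal asymptotic size uniformly over the null hypothesis. For $p=3$ this is the test used in \cite{Sei}.

\subsection{The sample size}

The bound (\ref{eq:wilks}) requires a high power of the dimension. For the order of magnitude of $W$, Theorem \ref{th:remez} gives a bound which loses only a logarithm.

\begin{theorem}\label{th:finite}
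Let $\X$ be extrinsically symmetric. For every $\theta$ and $0<w\le N/60$,
\[
P_\theta(W>w)\le(Cd^4)^k\,e^{-w/8}.
\]
\end{theorem}

\begin{proof}
Put $a=w/(2N)\le1/120$, and suppose that $\Lambda^*(\bar Y)>a$. For $0\le s<1$ the point $s\bar Y$ is interior to the convex support of $Y$, where $\Lambda^*$ is continuous. Since $\Lambda^*$ is lower semicontinuous and $\Lambda^*(0)=0$, there is such a point $v=s\bar Y$ with $\Lambda^*(v)=a$. Choose $h$ with $\nabla\Lambda(h)=v$.

We first bound $h$. The affine function $\ell=\langle h,Y\rangle-\Lambda(h)$ satisfies
\[
a=E[\ell e^\ell-e^\ell+1]\ge\tfrac14E\min(\ell^2,1).
\]
Hence $P_\theta(|\ell|>\sqrt{120a})\le1/30$. The standard deviation of $\ell$ is $|h|$, so Theorem \ref{th:remez} gives $|h|\le Cd^2\sqrt a$.

Let $M=Cd^2$ be as in Theorem \ref{th:sc} and put $r=\sqrt a/(5M)$. The ball of radius $Cd^2\sqrt a$ has a fixed $r$-net with at most $(Cd^4)^k$ points. Let $h'=h+e$ be a net point with $|e|\le r$. By (\ref{eq:sandwich}), $\Lambda(e)\le r^2$ and $\Lambda(-4e)\le16r^2$. The definition of $\Lambda^*$ gives $-4\langle e,v\rangle\le a+16r^2$. By convexity of $\Lambda$,
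\[
\langle h'/2,v\rangle-\Lambda(h'/2)
\ge\tfrac12\bigl(a+\langle e,v\rangle-\Lambda(e)\bigr)
\ge\tfrac12\bigl(\tfrac34a-5r^2\bigr)\ge\frac a4 .
\]
In particular $\langle h',v\rangle\ge0$, so the left-hand side remains at least $a/4$ when $v$ is replaced by $\bar Y$. For a fixed $h'$, Markov's inequality bounds the probability of this event by $e^{-Na/4}=e^{-w/8}$. Summing over the net proves the theorem.
\end{proof}

Supporting hyperplanes of $\X$ have $\mu$-measure zero by analyticity, so the MLE exists whenever $W<\infty$. On $SO(p)$ we conclude the following for all $\Theta$ and $t\ge0$. If $N\ge C(p^2\log p+t)$, then with probability at least $1-e^{-t}$ the MLE exists and
\[
{\rm KL}(P_{\hat\Theta}\|P_\Theta)\le\frac{C(p^2\log p+t)}{N}.
\]
Since $W$ is asymptotically $\chi^2_{p^2}$, this rate is optimal up to the factor $\log p$.

\subsection{Classification of the models}

By Lemma \ref{lem:beran}, the next theorem covers every invariant exponential family containing the uniform distribution on a compact connected symmetric space.

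\begin{theorem}\label{th:class}
For a symmetric $\X$ the following conditions are equivalent.
\begin{itemize}
\item[(i)] $\X$ is extrinsically symmetric.
\item[(ii)] $\psi$ is $M$-self-concordant for some $M$.
\item[(iii)] $\sup_\theta\sup_{t>0}|P_\theta(W\le t)-P(\chi^2_k\le t)|\to0$ as $N\to\infty$.
\item[(iv)] Every local maximum of every density in the family is global.
\end{itemize}
When they hold, one can take $M=Cd^2$.
\end{theorem}

\begin{proof}
Theorem \ref{th:sc} shows that (i) implies (ii), and Theorem \ref{th:wilks} shows that (ii) implies (iii). Lemma \ref{lem:modes} shows that (i) and (iv) are equivalent. If (i) fails, then by the same lemma a nonzero affine function vanishes to third order at some point. Appendix \ref{app:fail} shows that (iii) then fails.
\end{proof}

For example, the Fisher--Bingham family on a sphere fails all four conditions. Indeed $x_2(1-x_1)$ is odd under the symmetry at $(1,0,\dots,0)$ and has zero differential there. The Fisher models on general compact groups, introduced in \cite{Adamer}, behave as follows.

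\begin{corollary}
Let $G\subset SO(p)$, $p\ge2$, be a compact connected group acting irreducibly on $\R^p$. The densities proportional to $\exp\tr(\Theta^\top X)$ on $G$, with $\Theta$ in the linear span of $G$, satisfy the conditions of Theorem \ref{th:class} if and only if $G$ is $SO(p)$, $U(p/2)$ or $Sp(p/4)$ in its defining representation.
\end{corollary}

\begin{proof}
By Schur's lemma and the density theorem, the span $V$ of $G$ is a full matrix algebra over $\R$, $\mathbb C$ or $\mathbb H$. The group $G$ is symmetric with $s_g(Z)=gZ^\top g$. Condition (i) says that every skew-symmetric element of $V$ is tangent to $G$ at the identity. This means that $G$ is the identity component of $V\cap O(p)$.
\end{proof}

Thus the conditions fail for $SU(3)$, for $G_2$, and for each irreducible representation of $SO(3)$ of dimension greater than three.

\begin{remark}
We do not know whether $M$ can be taken independent of $p$ for $SO(p)$, as it can in Theorem \ref{th:herm}. Our constants are too large to give useful numerical error bounds for small samples. We have also not decided whether (iv) implies (ii) on homogeneous spaces which are not symmetric.
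\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:chord}}
\label{app:chord}

Put $\rho=2\sqrt{\eta(1-\eta)}$, so that $2\eta\le\rho\le\epsilon$. For $|t|\le\pi$ let $z(t)=(1-\eta)e^{it}+\eta$. Then
\[
|z|^2=1-\rho^2\sin^2(t/2),\qquad \operatorname{Re}z=1-2(1-\eta)\sin^2(t/2).
\]
Hence $|z|\ge\cos(t/2)$, $|z|\ge1/2$, and $\operatorname{Re}z\le\cos^2(t/2)\le|z|\cos(t/2)$.

Let $\beta(t)$ be the continuous argument of $z(t)$ with $\beta(0)=0$, and let $\zeta(t)=\arcsin(\rho\sin(t/2))$. Both functions are odd. Since $\cos\zeta=|z|$,
\begin{equation}\label{eq:chord}
e^{i(\beta+\zeta)}+e^{i(\beta-\zeta)}=2z .
\end{equation}
The derivatives are
\[
\beta'=1-\frac{\eta\operatorname{Re}z}{|z|^2},\qquad
\zeta'=\frac{\rho\cos(t/2)}{2|z|}\in[0,\epsilon/2].
\]
The bounds above give $\eta\operatorname{Re}z/|z|^2\le\zeta'$ and $\beta'\le1+2\eta\le1+\epsilon/2$. Therefore $1\le(\beta+\zeta)'\le1+\epsilon$.

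It follows that $\varphi_1=(\beta+\zeta)^{-1}$ is defined on $[-\pi,\pi]$ and is an $\epsilon$-contraction. The function $\varphi_2=(\beta-\zeta)\circ\varphi_1$ is odd, and its derivative is $1-2\zeta'/(\beta+\zeta)'\in[1-\epsilon,1]$. Substituting $t=\varphi_1(u)$ in (\ref{eq:chord}) gives the lemma. \qed

\section{Failure of the uniform chi-square approximation}
\label{app:fail}

Let $\X$ be symmetric and suppose that a nonzero affine function vanishes to third order at $y\in\X$. We construct parameters $\theta_N=s_Ny$ such that, for every $t>0$,
\begin{equation}\label{eq:fail}
\liminf_{N\to\infty}P_{\theta_N}(W\le t)\ge\tfrac12P(\chi^2_k\le t)+\tfrac12P(\chi^2_{k-1}\le t)>P(\chi^2_k\le t).
\end{equation}
Implied constants in this appendix may depend on $\X$.

By analyticity, each nonzero affine function has a finite order of vanishing at $y$. Choose a basis $\ell_1,\dots,\ell_k$ of the affine functions vanishing at $y$, adapted to the filtration by this order. Their lowest-order Taylor terms $Q_1,\dots,Q_k$ in normal coordinates are linearly independent homogeneous polynomials, of degrees $n_i\ge1$. We may assume that $n_k\ge3$ and that $Q_k$ takes a positive value.

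Let $X\sim P_{sy}$. Its density is proportional to $e^{-s|x-y|^2/2}$. As $s\to\infty$, the density of $\sqrt s\exp_y^{-1}X$ converges to that of a standard normal vector $U$, and it is dominated by a fixed Gaussian function. Hence $(s^{n_i/2}\ell_i(X))_i$ converges to $(Q_i(U))_i$ in law and in all moments. The limit has a nonsingular covariance matrix.

Let $Y_s$ and $Y_\infty$ be the standardizations of these vectors, and let $\Lambda_s$ be the cumulant generating function of $Y_s$. Since $W$ is invariant under affine changes of the statistic, we may compute it from $Y_s$. Choose $b$ with $\langle b,Y_\infty\rangle=Q_k(U)-EQ_k(U)$. As $n_k\ge3$, we have $Ee^{r\langle b,Y_\infty\rangle}=\infty$ for every $r>0$. By Fatou's lemma, $\Lambda_s(rb)\to\infty$ as $s\to\infty$.

Choose $s_N\to\infty$ with $\Lambda_{s_N}(b/N)>1$, and write $\Lambda=\Lambda_{s_N}$. Separating $b/N$ from the convex set $\{\Lambda\le1\}$, we find a unit vector $e_N$ such that
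\begin{equation}\label{eq:half}
\Lambda(h)\le1\quad\Longrightarrow\quad\langle e_N,h\rangle\le|b|/N .
\end{equation}
The inequality $e^u\ge1+u+u^2/2+u^3/6$ and the bounded third moments give $\Lambda(h)\ge|h|^2/2-O(|h|^3)$ near the origin, uniformly in $N$.

The vector $Z=\sqrt N\,\bar Y$ is asymptotically standard normal by Lyapunov's theorem. We have $W=\sup_uH(u)$, where
\[
H(u)=2\langle u,Z\rangle-2N\Lambda(u/\sqrt N).
\]
Suppose that $|Z|\le N^{1/12}$, an event whose probability tends to one. On the ball $|u|\le3N^{1/12}$,
\[
H(u)\le2\langle u,Z\rangle-|u|^2+O(N^{-1/4}).
\]
For large $N$ this is negative on the boundary of the ball. Since $H$ is concave and $H(0)=0$, its maximum is attained at a point $u$ of the ball. There $H(u)\ge0$, so $\Lambda(u/\sqrt N)\le3N^{-5/6}\le1$. By (\ref{eq:half}), $\langle e_N,u\rangle\le|b|/\sqrt N$. Maximizing the quadratic function over this half-space gives
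\[
W\le|Z|^2-\max\bigl(\langle e_N,Z\rangle-|b|/\sqrt N,\,0\bigr)^2+O(N^{-1/4}).
\]
The right-hand side converges in law to the equal mixture of $\chi^2_k$ and $\chi^2_{k-1}$. This proves (\ref{eq:fail}). \qed

\end{document}
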